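# Recycling Secret-Sharing Noise as Keys: Storage–Load Tradeoffs for Cache-aided Retrieval from Blind and Adversarial Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhou and Tang studied $K$ cache-aided users who privately retrieve linear functions of $N$ files over $\mathbb F_q$ in the presence of a wiretapper. Any $I$ servers are blind, any $J$ servers suffice, and at most $A$ servers are adversarial. Their schemes, built from Placement Delivery Arrays (PDAs), have storage size $N/L+R$, where $L=J-I-2A$ and $R$ is the load. The second term pays for keys, and we ask how much of it is needed. We keep the user side of a PDA scheme and allow arbitrary, possibly nonlinear, keys, storage and signals. Within this class we determine the storage–load region to within an additive $2/\log_2q$, for every PDA when $K\le N$ and for the Maddah-Ali–Niesen PDAs for all $K$ and $N$. For $K\le N$ the resulting storage is $\max\{N/L,\ N/(J-3A)+R\}$. Two consequences hold among all zero-error schemes with public queries. The storage $N/L$ needed for the files alone suffices at some memory size below $N$ if and only if $I>A$. For some parameters, storage and load cannot be minimized simultaneously.

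## I. Introduction

Coded caching, due to Maddah-Ali and Niesen (MAN) [2], uses the users' caches to make one transmission useful to several users. PDAs [3] describe a large family of such schemes. Security against a wiretapper is obtained by padding each multicast packet with a key [4], and superposing these keys with privacy keys also hides the demands [5]. This design was extended to coded servers in [6], and to blind and adversarial servers by Yan, Zhou and Tang [1].

In [1], every server holds secret shares of the files and, next to them, secret shares of the keys. The storage size is therefore tied to the load by

$$T=\frac NL+R.\tag{1}$$

The shares of the files, however, already contain randomness that the wiretapper does not know. Can this noise serve as the keys? More generally, which pairs $(T,R)$ are possible once the user side of the scheme is fixed?

Our contributions are as follows.

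1. For every PDA we construct a one-parameter family of schemes. When $I>A$, it improves on the storage of [1] without increasing the load. For $K>N$ it can reduce both.
2. For every PDA with $K\le N$, and for all MAN-PDAs, we show that no choice of keys, storage and signals does better, up to an additive term of at most $2/\log_2q$. The proof uses the finite field Kakeya theorem.
3. We give lower bounds for arbitrary schemes. They determine the optimal storage exactly in an explicit range of parameters, and they show that storage and load can be in conflict.

The closest work is [1], which bounds storage and load separately within factors $2(1+2A/L)$ and $12(1+2A/L)$, except when $K>N$ and the memory size is below 2. Several of our ingredients have earlier sources. Fang, Liu and Kang [9] observed, in a single-server model that hides files from the users, that secret-sharing randomness makes some keys redundant. We also use their observation that a cache of size one is determined by the signal and the demanded file. Jia, Sun and Jafar [10] noted that storage noise can provide symmetric security in private information retrieval. The linear dependence among MAN multicast packets is from [7], [8]. Our entropy form of the Kakeya theorem is a variant of a result of Green and Ruzsa [12]; see also [13].

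Section II gives the model, and Section III defines PDA based schemes and presents an example. Section IV states the results, which are proved in Sections V–VII.

*Notations.* We write $[n]=\{1,\dots,n\}$, $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$ and $W_{\mathbf b}=\sum_nb_nW_n$. The unit vectors are $\mathbf e_n$. Entropy $\mathrm H$ and mutual information $\mathrm I$ are measured in files, except in Lemma 4.

## II. System Model

We use the model of [1]. Let $N\ge2$, $0\le A\le I$ and $I+2A<J\le H$. The library $W=(W_1,\dots,W_N)$ consists of independent uniform files in $\mathbb F_q^B$. Using randomness $U$, a trusted client gives each server $h\in[H]$ a content $Z_h(W,U)$ of at most $TB$ symbols.

*Placement Phase.* User $k\in[K]$ draws private randomness $P_k$ and caches $C_k(P_k,W,U)$, of at most $MB$ symbols.

*Delivery Phase.* User $k$ has a uniform demand $\mathbf d_k\in\mathbb F_q^N$. The demands, the $P_k$, $W$ and $U$ are independent. Each user sends queries computed from $(\mathbf d_k,P_k)$, and $Q$ denotes all the queries. Server $h$ computes a signal $X_h$ of at most $RB$ symbols from $Z_h$ and its queries. The servers in a set $\mathcal A$, $|\mathcal A|\le A$, instead send arbitrary strings $\widetilde X_{\mathcal A}$ computed from their contents, their queries and their own randomness.

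The constraints are the following.

1. *Server Security:* $\mathrm I(W;Z_{\mathcal I})=0$ whenever $|\mathcal I|=I$.
2. *Robust Recovery:* $W$ is recovered from the contents of any $J$ servers, of which at most $A$ are wrong.
3. *Robust Decoding:* user $k$ recovers $W_{\mathbf d_k}$ from $(C_k,\mathbf d_k,Q)$ and the signals sent by any $J$ servers.
4. *Signal Security:* $\mathrm I(W;Q,X_{[H]\setminus\mathcal A},\widetilde X_{\mathcal A})=0$.
5. *Demand Privacy:* $\mathrm I(\mathbf d_{[K]\setminus\mathcal S};C_{\mathcal S},\mathbf d_{\mathcal S},Q,Z_{[H]}\mid W)=0$ for all $\mathcal S\subseteq[K]$.

A triple $(M,T,R)$ is achievable if schemes approach it arbitrarily closely. The least storage size achievable with memory size $M\in[1,N]$ is $T^*(M)$.

**Remark 1.** We make three conventions explicit. Decoders make no errors and do not know $\mathcal A$. The queries are public, as they are in the scheme of [1], where every signal contains them. An adversarial server may broadcast its whole content, which [1] permits by allowing adversarial signals of length $\lfloor TB\rfloor$.

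Throughout,

$$L=J-I-2A,\qquad G=I-A,\qquad E=L+G=J-3A,\qquad D=J-2A.$$

## III. PDAs and A Toy Example

### A. Placement Delivery Array

A $(K,F,Z,S)$ PDA [3] is an $F\times K$ array $\mathbf A=[a_{j,k}]$ over $\{*\}\cup[S]$, with $Z$ stars in each column, in which every $s\in[S]$ occurs. If two distinct cells satisfy $a_{j,k}=a_{j',k'}\in[S]$, then $a_{j,k'}=a_{j',k}=*$.

In the MAN-PDA $\mathbf A_t$, the rows are the $t$-subsets $\mathcal T$ of $[K]$. The entry $(\mathcal T,k)$ is a star if $k\in\mathcal T$, and the symbol $\mathcal T\cup\{k\}$ otherwise.

Split each file into $F$ packets $W_{n,j}$, and regard $W$ as a column of $NF$ packets. Fix signs $c_{j,k}=\pm1$. For a $K\times N$ matrix $\mathbf Q$ with rows $\mathbf q_k$, define the $S\times NF$ matrix $\Phi_{\mathbf Q}$ by

$$(\Phi_{\mathbf Q}W)_s=\sum_{(j,k):\,a_{j,k}=s}c_{j,k}W_{\mathbf q_k,j}.$$

**Definition 1.** A scheme is *$\mathbf A$-based* if the following hold for some signs and some $S$ key packets $V=V(W,U)$.

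1. User $k$ draws a uniform $\mathbf p_k\in\mathbb F_q^N$. It caches $\mathbf p_k$, the packets $W_{n,j}$ with $a_{j,k}=*$, and the packets $V_{a_{j,k}}+c_{j,k}W_{\mathbf p_k,j}$ with $a_{j,k}\ne*$.
2. It sends the query $\mathbf q_k=\mathbf p_k+\mathbf d_k$ to every server.
3. The queries and any $D$ correct signals determine the multicast packets $Y=V+\Phi_{\mathbf Q}W$.

The keys, contents and signals may be arbitrary functions. The memory size tends to $M_{\mathbf A}=1+Z(N-1)/F$ as $B$ grows. If $a_{j,k}=s$, user $k$ obtains $W_{\mathbf d_k,j}$ from $Y_s$ by subtracting its coded packet and the terms of the other users, which it can compute from its uncoded packets.

The scheme of [1] is $\mathbf A$-based. For MAN-PDAs, condition 3 follows from the other two (Remark 3).

We will use the following observation twice.

**(O)** Suppose that the nonzero rows of $\mathbf Q$ are multiples of distinct unit vectors. Then the nonzero rows of $\Phi_{\mathbf Q}$ are the symbols in the columns of the corresponding users, and these rows have disjoint supports.

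Indeed, column $(n,j)$ of $\Phi_{\mathbf Q}$ can be nonzero only in row $a_{j,k}$, where $k$ is the user holding $\mathbf e_n$.

### B. A Toy Example

Let $(N,K,H,A,I,J)=(2,1,2,0,1,2)$, and let $\mathbf A$ consist of a single symbol. Regard each file as an element of $\mathbb F_{q^2}$, and fix $\theta\in\mathbb F_{q^2}\setminus\mathbb F_q$. The two servers store only additive shares $\Delta_1,\Delta_2\in\mathbb F_{q^2}^2$, where $\Delta_1$ is uniform and $\Delta_1+\Delta_2=W$.

Take the key $V=\theta(\mathbf e_1^\top\Delta_1+\mathbf e_2^\top\Delta_2)$. Server $h$ shifts the query $\mathbf q$ by a fixed offset and sends

$$X_h=(\mathbf q+\theta\mathbf e_h)^\top\Delta_h .$$

Then $X_1+X_2=W_{\mathbf q}+V$. The two shifted queries have determinant $\theta(\theta+q_1+q_2)\neq0$, so $(X_1,X_2)$ is uniform given $W$. This achieves $(M,T,R)=(1,2,1)$, whereas (1) gives $T=3$.

## IV. Main Results

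### A. The Storage–Load Region of a PDA

Fix a PDA with $S\ge1$, and let $r=S/F$. Define

$$\rho=\begin{cases}\Big[\binom K{t+1}-\binom{K-N}{t+1}\Big]\Big/\binom Kt,&\text{if }\mathbf A=\mathbf A_t\text{ and }K>N,\\[2pt] \min\{r,N\},&\text{otherwise.}\end{cases}$$

For $\lambda\in[0,1]$, let

$$R_\lambda=\frac{(1-\lambda)r+\lambda\rho}{L},\qquad T_\lambda=R_\lambda+\max\Big\{\frac{N-\lambda\rho}{L},\ \frac{\lambda\rho}{G}\Big\}.\tag{2}$$

If $G\geq1$, call $\lambda$ *admissible* when $R_\lambda\ge r/E$. If $G=0$, only $\lambda=0$ is admissible, and $\lambda\rho/G$ is read as $0$. Let

$$\mathcal R_{\mathbf A}=\{(T,R):\ T\ge T_\lambda,\ R\ge R_\lambda\text{ for some admissible }\lambda\}.$$

The value $\lambda=0$ gives the point of [1].

**Theorem 1.** For every PDA $\mathbf A$ with $S\ge1$ and every $q$, each pair in $\mathcal R_{\mathbf A}$ is achievable by $\mathbf A$-based schemes.

**Theorem 2.** Let $S\ge1$, and suppose that $K\le N$ or that $\mathbf A$ is a MAN-PDA. Let $(T,R)$ be achievable by $\mathbf A$-based schemes, and put $\varepsilon=1/\log_2q$. If $G\ge1$, then

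$$\Big(T+\frac\varepsilon L+\frac\varepsilon G,\ R+\frac\varepsilon L\Big)\in\mathcal R_{\mathbf A}.$$

If $G=0$, then $(T,R)\in\mathcal R_{\mathbf A}$.

Put $\sigma=1-\rho/r$ and $\mu=\rho/N$. Then $R_\lambda\ge r/E$ is equivalent to $E\sigma\lambda\le G$. For $G\ge1$, the second term attains the maximum in (2) exactly when $E\mu\lambda\ge G$. We also have

$$\sigma\le\mu\le1.\tag{3}$$

This is clear when $\rho=\min\{r,N\}$. In the other case, $\rho F=\sum_{k=1}^N\binom{K-k}t$, so

$$1\ge\mu\ge\frac{\binom{K-N}t}{\binom Kt}\ge\frac{\binom{K-N}{t+1}}{\binom K{t+1}}=\sigma .$$

Let $r_{\rm MAN}(M)$ be the piecewise linear function through the points $\big(1+\frac{t(N-1)}K,\frac{K-t}{t+1}\big)$, $0\le t\le K$. It is convex and decreasing. Stacking copies of MAN-PDAs, with disjoint symbol sets, gives PDAs whose pairs $(M_{\mathbf A},r)$ are dense in its graph.

**Corollary 1.** Let $K\le N$. Up to the additive terms of Theorem 2, the triples achievable by PDA based schemes, over all PDAs, are those with

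$$R\ge\frac{r_{\rm MAN}(M)}L,\qquad T\ge\max\Big\{\frac NL,\ \frac N{J-3A}+\frac{r_{\rm MAN}(M)}L\Big\}.$$

*Proof.* Here $\rho=r$, so $R_\lambda=r/L$ and $\min_\lambda T_\lambda=\max\{N/L,\ N/E+r/L\}$. It remains to recall that every PDA has $r\ge r_{\rm MAN}(M_{\mathbf A})$. A symbol in a row with $t_j$ stars occurs at most $t_j+1$ times. Hence $S\ge\sum_j(K-t_j)/(t_j+1)$, and convexity gives the claim. The case $S=0$ is covered by (4) below. ∎

### B. Lower Bounds for Arbitrary Schemes

**Theorem 3.** Every achievable triple satisfies

$$T\ge\frac NL,\qquad T\ge\frac NE+\frac uL\Big(1-\frac{uM}N\Big)\quad\text{for all }u\in[\min\{K,N\}].\tag{4}$$

If $M=1$, then with $\kappa=(1+1/K)^{N-1}$,

$$R\ge\frac KE,\qquad T\ge\frac{N+K}E,\qquad G\Big(T-\frac KE\Big)\ge(\kappa-1)(K-LR).\tag{5}$$

**Corollary 2.** If $I>A$, then $T^*(M)=N/L$ whenever $r_{\rm MAN}(M)\le NG/E$, and this storage is achievable with load at most $r_{\rm MAN}(M)/L$. The condition holds for all $M$ if $K\le NG/E$, and for all $K$ and $N$ if $M\ge1+E/G$. If $I=A$, then $T^*(M)>N/L$ for every $M<N$.

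*Proof.* If $\rho\le NG/E$, then $\lambda=1$ is admissible by (3) and gives the pair $(N/L,\rho/L)$. Apply this to stacked MAN-PDAs and compare with (4). The two sufficient conditions follow from $r_{\rm MAN}(M)\le K$ and from $r_{\rm MAN}(M)\le(N-M)/(M-1)$ [5, Lemma 4]. If $I=A$, use (4) with $u=1$ and $E=L$. ∎

**Corollary 3.** Let $M=1$, $I>A$ and $K\ge NE/L$. The pairs

$$(T,R)=\Big(\frac KE+\frac NL,\ \frac KE+\frac{GN}{EL}\Big)\quad\text{and}\quad\Big(\frac{K^2}{E(K-N)},\ \frac KE\Big)$$

are achievable. The load $K/E$ is the least possible, and it requires $T\ge\kappa K/E$. Hence, if $(\kappa-1)K/E>N/L$, no achievable pair minimizes both storage and load.

*Proof.* Apply Theorem 1 to $\mathbf A_0$, for which $r=K$ and $\rho=N$, with $\lambda=G/E$ and $\lambda=G/(E\sigma)$. The lower bounds follow from (5). ∎

**Remark 2.** The model protects the files against a wiretapper helped by the $A$ adversarial servers. It does not protect them against a wiretapper who also reads $I$ servers, and our savings rely on this. Inequality (12) below bounds from below what that larger coalition must learn.

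### C. Numerical Results

The table lists pairs $(T,R)$ for $M=1$, rounded to two decimals.

| $(A,I,J)$ | $(N,K)$ | Scheme of [1] | Pareto boundary of $\mathcal R_{\mathbf A_0}$ | Lower bound on $T^*(1)$ |
|---|---|---|---|---|
| $(1,9,12)$ | $(100,80)$ | $(180,\ 80)$ | $(100,\ 80)$ | $100$ |
| $(1,9,12)$ | $(10,100)$ | $(110,\ 100)$ | $(12.35,\ 11.11)$ | $12.22$ |
| $(2,3,17)$ | $(10,11)$ | $(2.1,\ 1.1)$ | segment from $(2,\ 1.09)$ to $(11,\ 1)$ | $1.91$ |

In the last row, storage $2$ is achievable, while the optimal load $1$ requires $T\ge(12/11)^9>2.18$ in every scheme. So the conflict described in Corollary 3 does occur.

## V. PDA Based Scheme

This section proves Theorem 1. The scheme combines three kinds of stored blocks. The first holds files and fresh keys, as in [1]. The second holds no keys and shifts the query, as in the toy example. The third holds the answer to one fixed query, and the server sends the part that this answer has in common with the requested one.

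### A. Query Offsets

If $\mathbf A$ is a MAN-PDA and $K>N$, take the signs $c_{\mathcal T,k}=(-1)^{|\{i\in\mathcal T:\,i<k\}|}$, and let $\mathcal F$ be the set of all $\Phi_{\mathbf Q}$ over $\mathbb F_q$. Otherwise take all signs to be $+1$, and let $\mathcal F$ be the set of all $S\times NF$ matrices over $\mathbb F_q$. In both cases $0\in\mathcal F$, and the matrices in $\mathcal F$ have no common nonzero kernel vector.

**Lemma 1.** There is a finite list of $S\times NF$ matrices $\Theta$ over $\mathbb F_q(z)$, each with $\rho F$ marked rows and $\rho F$ marked columns, with the following properties.

(a) Each row is unmarked in a fraction $\sigma$ of the list. Each column is unmarked in a fraction $1-\mu$ of the list.

(b) For each $\Phi\in\mathcal F$, the matrix $\Phi+\Theta$ has rank $\rho F$. There are matrices $\mathbf P$ and $\mathbf N$, with no pole at $z=0$, such that $\mathbf P(\Phi+\Theta)=0$ and $(\Phi+\Theta)\mathbf N=0$. At $z=0$, the rows of $\mathbf P$ are the unit vectors of the unmarked rows, and the columns of $\mathbf N$ are the unit vectors of the unmarked columns.

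*Proof.* When $\mathcal F$ consists of all matrices, list every matrix with $\rho F=\min\{S,NF\}$ entries $z^{-1}$ in distinct rows and columns and zeros elsewhere. Mark those rows and columns. Then (a) holds by symmetry, and the rank of $\Phi+\Theta$ is at most $\rho F$.

In the MAN case, take every injection $\pi:[N]\to[K]$ and every permutation $\tau$ of $[N]$. Let $\Theta=\Phi_{\mathbf Q'}$, where row $\pi(n)$ of $\mathbf Q'$ is $z^{-\tau(n)}\mathbf e_n$ and the other rows are zero. By (O), $\Theta$ has $\rho F$ nonzero rows with disjoint supports. Mark these rows and, in each of them, the column with the pole of highest order. Permutations of users and files preserve the list of markings and act transitively on rows and on columns. This gives (a).

With our signs, $\Phi_{\mathbf Q}$ is the map $(w_n)_n\mapsto\sum_n\mathbf Q\mathbf e_n\wedge w_n$, where the $w_n$ lie in the $t$-th exterior power of a $K$-dimensional space. Its cokernel is the $(t+1)$-th exterior power of the quotient by the columns of $\mathbf Q$, which has dimension at least $\binom{K-N}{t+1}$. This holds over every field, so $\Phi_{\mathbf Q}+\Theta=\Phi_{\mathbf Q+\mathbf Q'}$ has rank at most $\rho F$.

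In both cases, place the marked rows and their marked columns first, in matching order, and write

$$\Phi+\Theta=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}.$$

The lower blocks do not depend on $z$. Multiplying each marked row by a suitable $\pm z^d$ with $d\ge1$ turns $(M_{11}\ M_{12})$ into a polynomial matrix equal to $(\mathrm{Id}\ \ 0)$ at $z=0$. So $M_{11}$ is invertible, and both $M_{11}^{-1}$ and $M_{11}^{-1}M_{12}$ vanish at $z=0$. The rank bound forces $M_{22}=M_{21}M_{11}^{-1}M_{12}$. Now take

$$\mathbf P=\begin{pmatrix}-M_{21}M_{11}^{-1}&\mathrm{Id}\end{pmatrix},\qquad \mathbf N=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ \mathrm{Id}\end{pmatrix}.\qquad∎$$

### B. The Construction

Let $\Theta_1,\Theta_2,\dots$ run periodically through the list. Choose integers $m\ge1$ and $n_0,n_1,n_2\ge0$, with $n_1$ and $n_2$ multiples of the length of the list. Put $w=E(n_0+\sigma n_2)$, and assume

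$$w\ge G(n_0+n_2),\qquad w-Gn_0+Ln_1\ge m,\qquad w+E(1-\mu)n_1\ge m.\tag{6}$$

A packet is a row of $m$ symbols of a finite extension $\mathbb K$ of $\mathbb F_q$. Longer files are handled by independent repetition, with the same vectors $\mathbf p_k$.

The *seed* consists of independent uniform matrices

$$\Delta_0\in\mathbb K^{NF\times w},\qquad\Lambda\in\mathbb K^{S\times w},\qquad\Delta_i\in\mathbb K^{NF\times E}\quad(i\in[n_1]).$$

The public parameters are a nonzero value of $z$ and matrices $\Psi_0\in\mathbb K^{w\times m}$, $\Psi_i\in\mathbb K^{E\times m}$ and $\Gamma_i,\Gamma_i'\in\mathbb K^{w\times E}$. They are chosen in Lemma 2. Set

$$W=\Delta_0\Psi_0+\sum_{i=1}^{n_1}\Delta_i\Psi_i,\qquad V=\Lambda\Psi_0+\sum_{i=1}^{n_1}\Theta_i\Delta_i\Psi_i.\tag{7}$$

The first map will be onto, and the client draws the seed uniformly among those that give the actual library.

For $\Phi\in\mathcal F$, put $Y^{(0)}=\Lambda+\Phi\Delta_0$ and $Y^{(i)}=(\Phi+\Theta_i)\Delta_i$. Then

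$$V+\Phi W=\sum_{i=0}^{n_1}Y^{(i)}\Psi_i.\tag{8}$$

Let $\Omega$ be the matrix with $E$ columns obtained by stacking the stored blocks below. Here $\mathbf P_i$ is the matrix of Lemma 1 for $\Phi+\Theta_i$.

| Index | Stored block | Rows | Delivered block | Rows |
|---|---|---|---|---|
| $i\in[n_0]$ | $\Delta_0\Gamma_i$ and $\Lambda\Gamma_i$ | $NF+S$ | $Y^{(0)}\Gamma_i$ | $S$ |
| $i\in[n_1]$ | $\Delta_i$ | $NF$ | the rows of $Y^{(i)}$ indexed by a row basis of $\Phi+\Theta_i$ | $\le\rho F$ |
| $i\in[n_2]$ | $(\Lambda-\Theta_i\Delta_0)\Gamma_i'$ | $S$ | $\mathbf P_iY^{(0)}\Gamma_i'$ | $\sigma S$ |

Each delivered block is obtained from its stored block by left multiplication. For the last kind this uses $\mathbf P_i\Phi=-\mathbf P_i\Theta_i$. So the delivered blocks together equal $\Pi_\Phi\Omega$ for a public matrix $\Pi_\Phi$.

*Server Storage Design.* Fix distinct $\alpha_1,\dots,\alpha_H$ in the algebraic closure of $\mathbb F_q$, and let $\mathbf v_h=(1,\alpha_h,\dots,\alpha_h^{D-1})^\top$. Draw a uniform matrix $\Xi$ with $A$ columns, independently of the seed. Server $h$ stores

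$$Z_h=(\Xi\ \ \Omega)\,\mathbf v_h .$$

*Placement and Delivery Phases.* The users follow Definition 1 with the keys (7). Server $h$ sends $\mathbf Q$ and $\Pi_\Phi Z_h$, where $\Phi=\Phi_{\mathbf Q}$.

For $0\le g\le E$, any $A+g$ of the vectors $\mathbf v_h$ form a matrix of full column rank whose top $A$ rows have rank $A$. By column operations, the contents of these servers are equivalent to a pair

$$(\Xi+\Omega\mathbf C,\ \ \Omega\mathbf B),\tag{9}$$

where $\mathbf B$ is $E\times g$ of rank $g$. The matrices $\mathbf B$ and $\mathbf C$ depend only on the points $\alpha_h$. The first component of (9) is independent of the seed.

**Lemma 2.** The field $\mathbb K$ and the public parameters can be chosen so that the following hold for every $\Phi\in\mathcal F$ and every $\mathbf B$ arising from a set of $I$ servers.

1. The delivered blocks determine $Y^{(0)}$.
2. $W$ is uniform and independent of $(Y^{(0)},\dots,Y^{(n_1)})$.
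3. $W$ is independent of $\Omega\mathbf B$.

*Proof.* We reduce each claim to full-rank conditions on matrices whose entries are rational functions of the parameters, and we show that each condition holds at some point. The finitely many nonzero minors and denominators are then simultaneously nonzero at a point over the algebraic closure with $z\ne0$. We let $\mathbb K$ be generated by this point and the $\alpha_h$.

Recall that $W$ is uniform and independent of a linear function of the seed if $W$ takes every value on the kernel of that function.

1) We need the map $Y^{(0)}\mapsto\big((Y^{(0)}\Gamma_i)_i,(\mathbf P_iY^{(0)}\Gamma_i')_i\big)$ to be injective. At $z=0$ it acts on each row separately. Row $s$ is multiplied by all the $\Gamma_i$, and by the $\sigma n_2$ matrices $\Gamma_i'$ for which $s$ is unmarked in $\Theta_i$. Together these form a $w\times w$ matrix of distinct indeterminates, which is nonsingular.

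2) Let $\mathbf N_i$ be the matrix of Lemma 1 for $\Phi+\Theta_i$. The kernel contains all seeds with $\Delta_0$ arbitrary, $\Lambda=-\Phi\Delta_0$, and $\Delta_i=\mathbf N_i\Delta_i'$ with $\Delta_i'$ arbitrary. So it suffices that

$$(\Delta_0,(\Delta_i')_i)\mapsto\Delta_0\Psi_0+\sum_i\mathbf N_i\Delta_i'\Psi_i$$

is onto. At $z=0$ this map also splits by rows. Each row of the image ranges over the row span of $\Psi_0$ and of $(1-\mu)n_1$ of the $\Psi_i$. These form a matrix of distinct indeterminates with $w+E(1-\mu)n_1\ge m$ rows, which has rank $m$.

3) By (6), the $G(n_0+n_2)$ columns of the matrices $\Gamma_i\mathbf B$ and $\Gamma_i'\mathbf B$ are generically independent. The equations in $\Omega\mathbf B=0$ that involve $\Lambda$ can then be solved for $\Lambda$, whatever $\Delta_0$ is.

The remaining equations are $\Delta_0\Gamma_i\mathbf B=0$ and $\Delta_i\mathbf B=0$. They impose $G(n_0+n_1)$ independent linear forms on each row of $(\Delta_0\ \Delta_1\cdots\Delta_{n_1})$, which has length $w+En_1$. Since $w-Gn_0+Ln_1\ge m$, these forms together with the $m$ forms given by generic $\Psi_0,\dots,\Psi_{n_1}$ are linearly independent. So $W$ takes every value on the kernel. ∎

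### C. Verification of Constraint Conditions

*Server Security.* This follows from (9) with $g=G$ and Lemma 2(3).

*Robust Decoding.* Restricted to any $J$ servers, the signals form, row by row, Reed–Solomon codewords of dimension $D$ and distance $2A+1$. So each user recovers $\Pi_\Phi\Omega$, which is also determined by any $D$ correct signals. By Lemma 2(1) and (8), it obtains $Y$, and it decodes as in Section III.

*Robust Recovery.* In the same way, the contents of $J$ servers give $\Omega$. This determines $V+\Phi W$ for every $\Phi\in\mathcal F$, hence every $\Phi W$, hence $W$.

*Signal Security.* Fix $\mathbf Q$, and enlarge $\mathcal A$ to size $A$. By (9), $Z_{\mathcal A}$ is equivalent to $\Xi'=\Xi+\Omega\mathbf C$, which is independent of the seed. All correct signals are functions of $\Xi'$ and $\Pi_\Phi\Omega$, and the latter is a function of the $Y^{(i)}$. By Lemma 2(2), $W$ is independent of $(Z_{\mathcal A},X_{[H]})$, and therefore of the wiretapper's view.

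*Demand Privacy.* For $k\notin\mathcal S$, the demand $\mathbf d_k$ enters the coalition's view only through $\mathbf d_k+\mathbf p_k$. The uniform vector $\mathbf p_k$ enters nowhere else.

### D. Performance

Put $b_i=n_i/m$. As $B$ grows, the cost of sending $\mathbf Q$ vanishes, and the table gives

$$R=r\,[\,b_0+(1-\sigma)b_1+\sigma b_2\,],\qquad T-R=N\,[\,b_0+(1-\mu)b_1+\mu b_2\,].$$

The conditions (6) are homogeneous, so any nonnegative rational $b_i$ that satisfy them can be used. It suffices to treat rational admissible $\lambda$.

*Case $E\mu\lambda\le G$.* Take $b_0=(1-\lambda)/L$, $b_1=\lambda/L$ and $b_2=0$. The first two conditions in (6) are immediate. The third reads $E(1-\mu\lambda)\ge L$, which holds in this case. We get $R=R_\lambda$ and $T-R=(N-\lambda\rho)/L$.

*Case $E\mu\lambda>G$.* Admissibility gives $G\ge1$ and $E\sigma\lambda\le G$, so $\mu>\sigma$. Take

$$b_2=\frac{E\mu\lambda-G}{EG(\mu-\sigma)},\qquad b_1=\frac{\lambda-Gb_2}L,\qquad b_0=\frac{1-\lambda+(G-E\sigma)b_2}L .$$

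The inequality $E\sigma\lambda\le G$ gives $0<b_2\le\lambda/G$, so $b_1\ge0$. The numerator of $b_0$ is affine in $b_2$ and is nonnegative at both $b_2=0$ and $b_2=\lambda/G$, so $b_0\ge0$.

Next, $w/m-G(b_0+b_2)=1-\lambda$. This gives the first condition in (6), and the second with equality. For any real $\xi$, substitution gives

$$b_0+(1-\xi)b_1+\sigma b_2=\frac{1-\xi\lambda+G(\xi-\sigma)b_2}{L}.$$

With $\xi=\sigma$, this shows $R=R_\lambda$. With $\xi=\mu$, the right side equals $1/E$, which is the third condition in (6). Finally,

$$T-R=\frac NE+N(\mu-\sigma)b_2=\frac{\lambda\rho}G .$$

This proves Theorem 1. ∎

## VI. Lower Bounds of Storage Size and Communication Load

Consider an arbitrary scheme. Fix a set $\mathcal D$ of $D$ servers and a subset $\mathcal A\subset\mathcal D$ of size $A$. Let $X=X_{\mathcal D}$ denote their correct signals. A bar denotes the average over all $\mathcal I$ with $\mathcal A\subseteq\mathcal I\subset\mathcal D$ and $|\mathcal I|=I$.

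We use Shearer's inequality [14] in the following form. If a random index set $\mathcal S$ contains each index with probability $p$, then the average over $\mathcal S$ of $\mathrm H(V_{\mathcal S}\mid O)$ is at least $p\,\mathrm H(V\mid O)$.

**Lemma 3.** (a) $Z_{\mathcal D}$ determines $W$, and $(X,Q,C_k,\mathbf d_k)$ determines $W_{\mathbf d_k}$. For each possible value of $Q$, the library is independent of $(X,Z_{\mathcal A})$.

(b) Draw $Q$ from any distribution on its possible values, independently of $(W,U)$, and condition all entropies on it. Put $x=\frac1E\sum_{h\in\mathcal D\setminus\mathcal A}\mathrm H(X_h\mid Z_{\mathcal A})$. Then

$$R\ge x,\qquad Ex\ge\mathrm H(X\mid Z_{\mathcal A}),\qquad Lx\ge\overline{\mathrm H}(X\mid Z_{\mathcal I}),$$

$$LT\ge\overline{\mathrm H}(Z_{\mathcal D}\mid Z_{\mathcal I}),\qquad E(T-x)\ge N,\qquad G(T-x)\ge\overline{\mathrm I}(W;X\mid Z_{\mathcal I}).$$

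*Proof.* (a) Extend $\mathcal D$ to $J$ servers by disjoint sets $\mathcal A_1,\mathcal A_2$ of size $A$. Take two realizations that agree on $\mathcal D$ and on the decoder's side information. In the first, let $\mathcal A_1$ report its values from the second. In the second, let $\mathcal A_2$ report its values from the first. Adversaries that send random strings do this with positive probability. The decoder has the same view in both cases, so the values to be decoded agree. The last claim is signal security with $\widetilde X_{\mathcal A}=Z_{\mathcal A}$.

(b) The first four bounds follow from subadditivity, since each $h\in\mathcal D\setminus\mathcal A$ lies outside a fraction $L/E$ of the sets $\mathcal I$. For the other two, let

$$g_h=\mathrm H(Z_h\mid X_h,Z_{\mathcal A})\le T-\mathrm H(X_h\mid Z_{\mathcal A}).$$

By (a) and server security,

$$\sum_{h\in\mathcal D\setminus\mathcal A}g_h\ge\mathrm H(W\mid X,Z_{\mathcal A})=N,\qquad\sum_{h\in\mathcal I\setminus\mathcal A}g_h\ge\mathrm I(W;Z_{\mathcal I}\mid X,Z_{\mathcal A})=\mathrm I(W;X\mid Z_{\mathcal I}).$$

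Averaging the second inequality over $\mathcal I$ completes the proof. ∎

*Proof of Theorem 3.* We condition all entropies on $P_{[K]}$ and the demands. For functions of $(W,U,Q)$, this is the same as conditioning on $Q$.

Lemma 3 gives $LT\ge\overline{\mathrm H}(W\mid Z_{\mathcal I})=N$. Now let the first $u$ users demand the files in a uniformly random $u$-subset of $[N]$. By decodability and Shearer's inequality,

$$\mathrm H(X\mid Z_{\mathcal I})\ge\frac uN\,\mathrm H(W\mid C_{[u]},Z_{\mathcal I})\ge\frac uN(N-uM).$$

Since $T\ge N/E+x$ and $Lx\ge\overline{\mathrm H}(X\mid Z_{\mathcal I})$, this proves (4).

For (5), let the memory size be at most $1+\delta$. Let $O$ be either $Z_{\mathcal A}$ or $Z_{\mathcal I}$. Put $O_n=(O,W_{[n]})$ and $u_n=\mathrm H(X\mid O_n)$ for $0\le n\le N$. Demand privacy with $\mathcal S=\emptyset$ shows that $Q$ is independent of the demands. So $u_n$ is the same for every fixed demand tuple.

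If user $k$ demands $W_1$, then $\mathrm I(C_k;W_1\mid X)=\mathrm H(W_1\mid X)=1$, and therefore $\mathrm H(C_k\mid X,W_1)\le\delta$. Let $1\le n<N$. When all users demand $W_1$, we get

$$\sum_k\mathrm H(C_k\mid C_{[K]\setminus\{k\}},O_n)\le\mathrm H(C_{[K]}\mid O_n)\le u_n+K\delta .$$

When user $k$ demands $W_{n+1}$ and the others demand $W_1$, we get

$$1-u_n+u_{n+1}=\mathrm H(W_{n+1}\mid X,O_n)\le\mathrm H(C_{[K]}\mid X,O_n)\le\mathrm H(C_k\mid C_{[K]\setminus\{k\}},O_n)+(K-1)\delta .$$

The last entropy does not depend on the demands. Summing over $k$ gives

$$K(1-u_n+u_{n+1})\le u_n+K^2\delta.\tag{10}$$

Below, $o(1)$ denotes terms that vanish as $\delta\to0$ for fixed $K$ and $N$. For $O=Z_{\mathcal A}$, all the $u_n$ are equal by Lemma 3(a). So (10) gives $Ex\ge K-o(1)$, which yields the first two bounds in (5).

For $O=Z_{\mathcal I}$, rewrite (10) as $K-u_{n+1}\ge(1+1/K)(K-u_n)-K\delta$. Iterating and using $u_1\le u_0$ gives

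$$\mathrm I(W;X\mid Z_{\mathcal I})=u_0-u_N\ge(\kappa-1)(K-u_0)-o(1).$$

Average over $\mathcal I$. Lemma 3(b) then gives $G(T-x)\ge(\kappa-1)(K-LR)-o(1)$. Since $x\ge K/E-o(1)$, the last bound in (5) follows. ∎

## VII. Optimality Among PDA Based Schemes

### A. An Entropy Inequality

The keys may depend on the stored data nonlinearly, so we must rule out keys that cancel much of $\Phi_{\mathbf Q}W$ for all queries at once. We use the following theorem of Dvir, Kopparty, Saraf and Sudan [11]: *if $\mathbb L$ is a finite field, a subset of $\mathbb L^d$ that contains a line in every direction has at least $(|\mathbb L|/2)^d$ elements.* The passage to entropy follows the approach of [12, Section 6].

**Lemma 4.** Let $V,W$ be random vectors in $\mathbb L^n$, and let $O$ be a finite random variable. With entropy in bits,

$$\frac1{|\mathbb L|}\sum_{\gamma\in\mathbb L}\mathrm H(V+\gamma W\mid O)\ge\mathrm H(W\mid O)-n .$$

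*Proof.* By conditioning, we may assume that $O$ is constant. Let $h$ be the left side. We may also assume $\mathrm H(W)>0$, and we fix $0<\delta<\mathrm H(W)$.

Take $k$ independent copies $(V_i,W_i)$, where $k$ is a large multiple of $|\mathbb L|$. Let $\beta_1,\dots,\beta_k$ take each value in $\mathbb L$ equally often. Put $V'=(V_i+\beta_iW_i)_i$ and $W'=(W_i)_i$.

For every $\gamma$, the vector $V'+\gamma W'$ has independent blocks of total entropy $kh$. Let $\mathcal K$ be the union over $\gamma$ of the typical sets of these vectors. Then $|\mathcal K|\le|\mathbb L|\,2^{k(h+\delta)}$, and with probability tending to one, $\mathcal K$ contains $V'+\gamma W'$ for all $\gamma$. Hence, for large $k$, there are at least $2^{k(\mathrm H(W)-\delta)}$ nonzero vectors that are directions of lines in $\mathcal K$.

Put $p=2^{k(\mathrm H(W)-\delta)}/|\mathbb L|^{kn}$. The image of $\mathcal K$ under a uniformly random invertible linear map contains a line in any given direction with probability at least $p$. By the union bound, some $\lceil p^{-1}kn\ln|\mathbb L|\rceil$ such images together contain a line in every direction. The theorem of [11] gives

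$$(|\mathbb L|/2)^{kn}\le\lceil p^{-1}kn\ln|\mathbb L|\rceil\cdot|\mathbb L|\,2^{k(h+\delta)} .$$

Taking logarithms, dividing by $k$ and letting $k\to\infty$ gives $h\ge\mathrm H(W)-n-2\delta$. Let $\delta\to0$. ∎

### B. Proof of Theorem 2

Consider an $\mathbf A$-based scheme. Every matrix $\mathbf Q$ is a possible query, and $Y$ is a function of $X$ given $\mathbf Q$. In particular, taking $\mathbf Q=0$ shows that $V$ is a function of $Z_{\mathcal D}$.

*Step 1: the keys are uniform given $(W,Z_{\mathcal A})$.* By Lemma 3(a), $V+\Phi_{\mathbf Q}W$ is independent of $W$ given $Z_{\mathcal A}$, for every $\mathbf Q$. This includes $V$ itself. So the conditional law of $V$ is invariant under translation by every value of every $\Phi_{\mathbf Q}W$. These values span the whole space, because every symbol occurs in $\mathbf A$. Therefore

$$\mathrm H(V\mid W,Z_{\mathcal A})=r,\qquad x\ge r/E,$$

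where the second bound holds for any query distribution. If $G=0$, then $\mathcal I=\mathcal A$ and $E=L$. Lemma 3 gives $R\ge r/L$ and $LT\ge N+r$, as required. From now on let $G\ge1$.

*Step 2: the entropy of the multicast packets.* Define $\lambda\in[0,1]$ by

$$\overline{\mathrm H}(V\mid W,Z_{\mathcal I})=(1-\lambda)r .$$

Identify the $N$ library symbols at each position with an element of $\mathbb L=\mathbb F_{q^N}$, so that $W\in\mathbb L^B$. Multiplication by $\gamma\in\mathbb L$ is given by an $N\times N$ matrix $\mathbf M_\gamma$ over $\mathbb F_q$.

Choose a uniformly random set $\mathcal N$ of $\min\{K,N\}$ users. Let $\mathbf Q_{\mathcal N}$ give distinct unit vectors to these users and zero to the others. We use the query $\mathbf Q=\mathbf Q_{\mathcal N}\mathbf M_\gamma$, with $\gamma$ uniform and independent of $\mathcal N$. Then

$$Y=V+\Phi_{\mathbf Q_{\mathcal N}}(\gamma W).$$

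Fix $\mathcal N$. By (O), the nonzero rows of $\Phi_{\mathbf Q_{\mathcal N}}$ form a matrix $\Phi'$ of full row rank. Under either hypothesis of the theorem, there are $\rho F$ of them. Let $\mathcal S$ be the set of the remaining rows. Using a right inverse of $\Phi'$, write $V_{[S]\setminus\mathcal S}=\Phi'\widehat V$ with $\widehat V\in\mathbb L^B$. Then

$$Y=\big(\Phi'(\widehat V+\gamma W),\ V_{\mathcal S}\big).$$

Applying $\Phi'$ loses at most $N-\rho$ files of entropy, and $B$ bits equal $\varepsilon$ files. So Lemma 4 with $O=(V_{\mathcal S},Z_{\mathcal I})$ shows that, on average over $\gamma$,

$$\mathrm H(Y\mid Z_{\mathcal I})\ge\mathrm H(W,V_{\mathcal S}\mid Z_{\mathcal I})-\varepsilon-(N-\rho)=\rho-\varepsilon+\mathrm H(V_{\mathcal S}\mid W,Z_{\mathcal I}).$$

Each symbol lies in $\mathcal S$ with probability $\sigma$. For $K\le N$ this is because $\mathcal S$ is empty and $\sigma=0$, and for MAN-PDAs it follows from symmetry. Averaging over $\mathcal N$ and $\mathcal I$ and applying Shearer's inequality gives

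$$\overline{\mathrm H}(Y\mid Z_{\mathcal I})\ge\rho-\varepsilon+\sigma(1-\lambda)r=LR_\lambda-\varepsilon.\tag{11}$$

Subtracting $\overline{\mathrm H}(Y\mid W,Z_{\mathcal I})=(1-\lambda)r$ gives

$$\overline{\mathrm I}(W;Y\mid Z_{\mathcal I})\ge\lambda\rho-\varepsilon.\tag{12}$$

*Step 3: comparison with the region.* Insert (11) and (12) into Lemma 3(b), and use that $Z_{\mathcal D}$ determines $(W,V)$. We obtain

$$R\ge x\ge R_\lambda-\frac\varepsilon L,\qquad T\ge x+\frac{\lambda\rho-\varepsilon}G,\qquad T\ge\frac{N+(1-\lambda)r}L=R_\lambda+\frac{N-\lambda\rho}L .$$

If $\lambda$ is admissible, this proves the theorem.

Otherwise $\lambda>\lambda':=G/(E\sigma)$. The value $\lambda'$ is admissible, and $R_{\lambda'}=r/E\le x\le R$ by Step 1. By (3), $E\mu\lambda'\ge G$, so

$$T_{\lambda'}=R_{\lambda'}+\frac{\lambda'\rho}G\le x+\frac{\lambda\rho}G\le T+\frac\varepsilon G .$$

This completes the proof. ∎

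**Remark 3.** For MAN-PDAs, condition 3 of Definition 1 is automatic, so Theorem 2 restricts only the form of the caches and queries.

To see this, fix $\mathbf Q$, a symbol $s$, a user $k$ whose column contains $s$, and $n\in\{1,2\}$. Take $\mathbf d_k=\mathbf e_n$ and $\mathbf p_k=\mathbf q_k-\mathbf e_n$. Given $X$ and the user's uncoded packets, the $F-Z$ missing packets of $W_n$ are uniform. They are determined by the user's $F-Z$ coded packets, so they determine those coded packets in turn. Hence $Y_s$ is a function of $X$ and the packet set $\mathcal B_{n,k}$, which consists of the packets of $W_n$ and the uncoded packets of user $k$.

The packets are independent given $X$, so $Y_s$ depends only on $X$ and the packets common to all the sets $\mathcal B_{n,k}$. There are none, because no packet is cached uncoded by $t+1$ users.

## VIII. Conclusion

When more servers are blind than adversarial, the noise that blinds them can replace some or all of the stored keys. For PDA based schemes, we determined the resulting storage–load region to within $2/\log_2q$, for all PDAs when $K\le N$ and for all MAN-PDAs. Among arbitrary schemes, the optimal storage equals $N/L$ in the range of Corollary 2, and storage and load cannot always be minimized together.

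We have not determined the full region for arbitrary caches, or for general PDAs with $K>N$. Our construction also uses generic coefficients over an extension field, and so it does not keep the low subpacketization of [1].

## References

[1] Q. Yan, Z. Zhou and X. Tang, "Robust, secure and private cache-aided scalar linear function retrieval from distributed system with blind and adversarial servers," arXiv:2301.08711.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[4] A. Sengupta, R. Tandon and T. C. Clancy, "Fundamental limits of caching with secure delivery," *IEEE Trans. Inf. Forensics Security*, 2015.

[5] Q. Yan and D. Tuninetti, "Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval," *IEEE Trans. Inf. Forensics Security*, 2021.

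[6] Q. Yan and D. Tuninetti, "Robust, private and secure cache-aided scalar linear function retrieval from coded servers," *IEEE J. Sel. Areas Commun.*, 2022.

[7] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[8] K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

[9] H. Fang, N. Liu and W. Kang, "Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate," arXiv:2504.19601.

[10] Z. Jia, H. Sun and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," arXiv:1808.07457.

[11] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

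[12] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[13] Y. Shany and R. Zamir, "A lower bound on the average entropy of a function determined up to a diagonal linear map on $\mathbb F_q^n$," arXiv:1105.3793.

[14] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.
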